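\documentclass[a4paper]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[vlined,algoruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\fm}{f_{min}}
\newcommand{\lmlovo}{\texttt{LM-LOVO}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A Levenberg-Marquardt method for strongly critical points of
  LOVO least squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A model with $n$ parameters is to be fitted to the best $p$ of $r$
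  observations. For this Low Order-Value Optimization (LOVO) problem,
  Castelani, Lopes, Shirabayashi and Sobral gave a Levenberg-Marquardt
  method that converges to weakly critical points. Under the same
  assumptions, we give a deterministic method whose limit points are
  strongly critical. Its iterations have polynomial cost, although
  exponentially many subsets of observations may be tied. At each limit
  point, the squared gradient norm of every subset is at most $K$ times
  its excess in value, where $K$ is $O(\sqrt{\min\{n,p,r-p\}})$ times a
  curvature bound. An $\epsilon$-approximate form of this condition is
  certified after $O(\epsilon^{-2})$ evaluations. For analytic models and
  damping bounded away from zero, the whole sequence converges. Under the
  planted clique conjecture, no polynomial time method can lower the
  exponent $1/2$ in $K$, even for well conditioned linear models.
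\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that a model $\phi(x,t)$, with parameters $x\in\R^n$, has to be
fitted to observations $(t_i,y_i)$, $i=1,\dots,r$, of which only $p$ can be
trusted, and that we are not told which ones. Write
$F_i(x)=y_i-\phi(x,t_i)$ and $R_i(x)=\frac12F_i(x)^2$, and let $\CC$ be the
family of subsets of $\{1,\dots,r\}$ with $p$ elements. Minimizing the sum
of the $p$ smallest values $R_i(x)$ is the problem
\begin{equation}\label{eq:lovo}
  \min_{x\in\R^n}\fm(x),\qquad \fm(x)=\min_{C\in\CC}f_C(x),\qquad
  f_C(x)=\sum_{i\in C}R_i(x).
\end{equation}
This is a \emph{Low Order-Value Optimization} (LOVO) problem~\cite{AMMY},
known in statistics as least trimmed squares~\cite{Rousseeuw}.

A set $C$ is \emph{active} at $x$ if $f_C(x)=\fm(x)$. The point $x$ is
\emph{weakly critical} if $\nabla f_C(x)=0$ for some active $C$, and
\emph{strongly critical} if this holds for all of them~\cite{AMMY}. Only
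the second condition rules out directions of first-order descent. The main
theorem of Castelani, Lopes, Shirabayashi and Sobral~\cite{CLSS} gives
convergence of their Levenberg-Marquardt method, \lmlovo, to weakly critical
points, without a rate. Worst-case complexity bounds for LOVO were later
obtained by \'Alvarez, Birgin and Mart\'inez~\cite{ABM} and, without
derivatives, by Schwertner and Sobral~\cite{SS}. They also concern weak
criticality.

The classical way of reaching strongly critical points is to compute one
step for each nearly active set~\cite{AMMY}, and Levenberg-Marquardt steps
can be used for this. But $2m$ nearly equal residuals may produce
$\binom{2m}{m}$ such sets. The same difficulty is known in
difference-of-convex programming, where strong criticality is called
d-stationarity. The methods of Pang, Razaviyayn and Alvarado~\cite{PRA} and
of Lu, Zhou and Sun~\cite{LZS} enumerate or sample the nearly active pieces,
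and Niu~\cite{Niu} screens them by random projections. The closest work is
that of Feng and Yuan~\cite{FY}, who avoid the enumeration by perturbing the
iterates at random and prove that limit points are d-stationary almost
surely. We know of no earlier method for~\eqref{eq:lovo} that certifies
approximate stationarity of all nearly active sets with polynomial work.

We obtain such a certificate, and it covers all the sets. It has the form
\begin{equation}\label{eq:crit}
  \|\nabla f_C(x)\|^2\le\epsilon^2+K\,\bigl(f_C(x)-\fm(x)\bigr)
  \qquad\text{for all }C\in\CC .
\end{equation}
With $\epsilon=0$, this implies strong criticality, and it is more demanding
for smaller $K$. Stationarity conditions graded by a curvature constant are
not new: see $L$-stationarity in sparse optimization~\cite{BE} and the
approximate d-stationarity of~\cite{LZS}. Our question is which values of
$K$ can be attained efficiently. Let $\nu=\min\{3n,p,r-p\}$. The
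contributions are the following:
\begin{itemize}
\item a deterministic Levenberg-Marquardt method with iterations of
  polynomial cost which, under the assumptions of~\cite{CLSS}, has only
  strongly critical limit points. They satisfy~\eqref{eq:crit} with
  $\epsilon=0$ and $K$ of the order of $1+2\sqrt\nu$ times a curvature
  bound, which need not be known (Theorem~\ref{thm:main});
\item an $O(\epsilon^{-2})$ evaluation bound, and convergence of the whole
  sequence for analytic models, with no hypothesis on ties or on isolated
  limit points (also Theorem~\ref{thm:main});
\item a proof that, under the planted clique conjecture, no polynomial time
  algorithm can replace $\sqrt\nu$ by $\nu^{1/2-\eta}$ for any $\eta>0$
  (Theorem~\ref{thm:hard}).
\end{itemize}

Section~\ref{sec:lm} presents the method and its convergence theory. The
method relies on a rule that selects one set, possibly inactive, at each
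iteration, and this rule is constructed in Section~\ref{sec:rule}. The lower
bound is proved in Section~\ref{sec:hard}, and
Section~\ref{sec:conclusions} contains final remarks.

\section{The Levenberg-Marquardt method with a selection rule}
\label{sec:lm}

The functions $F_i$ are assumed continuously differentiable on $\R^n$, and
$\|\cdot\|$ is the Euclidean norm or the induced matrix norm. We denote by
$J_C(x)$ the Jacobian of $F_C=(F_i)_{i\in C}$, by $I_{min}(x)$ the family of
sets active at $x$, and by
\[
  \Delta_C(x)=f_C(x)-\fm(x)\ge0
\]
the \emph{excess} of $C$.

\begin{defn}
  Let $\epsilon,K\ge0$. A point $x$ is \emph{$(\epsilon,K)$-critical} if it
  satisfies~\eqref{eq:crit}. It is \emph{$K$-critical} if it is
  $(0,K)$-critical.
\end{defn}

\begin{proposition}\label{prop:crit}
  A point is strongly critical if and only if it is $K$-critical for some
  $K$. If all the gradients $\nabla f_C$ are $L$-Lipschitz on $\R^n$, then
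  every global minimizer of~\eqref{eq:lovo} is $2L$-critical, and every
  $(\epsilon,K)$-critical point $x$ satisfies
  \[
    \fm(z)\ge\fm(x)-\epsilon\|z-x\|-\Bigl(\frac K4+\frac L2\Bigr)\|z-x\|^2
    \qquad\text{for all }z\in\R^n .
  \]
\end{proposition}

\begin{proof}
  The first claim holds because active sets have zero excess, while the
  other sets are finitely many and have positive excess. At a global
  minimizer $x$,
  \[
    \fm(x)\le f_C\bigl(x-\nabla f_C(x)/L\bigr)\le
    f_C(x)-\|\nabla f_C(x)\|^2/(2L),
  \]
  which is the second claim. Finally, with $t=\|z-x\|$,
  \[
    f_C(z)\ge\fm(x)+\Delta_C(x)-\bigl(\epsilon+\sqrt{K\Delta_C(x)}\bigr)t
    -Lt^2/2,
  \]
  and $\Delta-t\sqrt{K\Delta}\ge-Kt^2/4$ for every $\Delta\ge0$.
\end{proof}

Given an iterate $x_k$ and a set $C_k$, put $g_k=\nabla f_{C_k}(x_k)$ and
$J_k=J_{C_k}(x_k)$. The Levenberg-Marquardt step with damping $\gamma>0$
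solves
\begin{equation}\label{eq:step}
  (J_k^TJ_k+\gamma I)\,d=-g_k .
\end{equation}
\lmlovo\ takes $C_k\in I_{min}(x_k)$ and $\gamma=\lambda\|g_k\|^2$, and
increases $\lambda$ only when the actual decrease is less than a fraction of
the predicted one. For that method, the conclusion of~\cite{CLSS} cannot be
improved to strong criticality.

\begin{example}\label{ex:weak}
  Fit the constant model $\phi(x,t)=x$ to $y=(-1,1,1)$ with $p=2$. Then
  \[
    f_{\{1,2\}}(x)=f_{\{1,3\}}(x)=1+x^2,\qquad f_{\{2,3\}}(x)=(1-x)^2 .
  \]
  At $x_k<0$ only the first two sets are active, and~\eqref{eq:step} gives
  $x_k+d=\gamma x_k/(2+\gamma)\in(x_k,0)$. The residuals are affine, so the
  actual decrease is at least the predicted one and the step is accepted.
  Thus $\gamma$ stays bounded, and \lmlovo\ with zero tolerance converges to
  $0$ from every $x_0<0$. At $0$ the set $\{2,3\}$ is active and has
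  derivative $-2$. The only strongly critical point is the global minimizer
  $x=1$.
\end{example}

The set that matters in this example is never active at an iterate. We
therefore allow inactive sets, and weigh the gradient of a set against its
excess.

\begin{defn}\label{def:sel}
  Given $x\in\R^n$ and $\sigma>0$, the \emph{score} of $C\in\CC$ is
  \[
    \Phi(C)=\|\nabla f_C(x)\|^2-\sigma\Delta_C(x).
  \]
  For $\kappa\ge1$, a set $\widehat C\in\CC$ is a \emph{$\kappa$-selection}
  at $(x,\sigma)$ if
  \begin{align}
    \|\nabla f_A(x)\|^2&\le\Phi(\widehat C)
      &&\text{for some }A\in I_{min}(x),\label{eq:sel1}\\
    \|\nabla f_C(x)\|^2&\le\kappa\bigl(\Phi(\widehat C)
      +\sigma\Delta_C(x)\bigr)&&\text{for all }C\in\CC.\label{eq:sel2}
  \end{align}
\end{defn}

A maximizer of $\Phi$ is a $1$-selection, but there are $\binom rp$ sets to
compare. The next result is proved in Section~\ref{sec:rule}.

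\begin{proposition}\label{prop:sel}
  Let $\nu=\min\{3n,p,r-p\}$. From $\sigma$ and the values $R_i(x)$ and
  $\nabla R_i(x)$, $i=1,\dots,r$, Algorithm~\ref{alg:sel} computes a
  $(1+2\sqrt\nu)$-selection at $(x,\sigma)$ in
  $O\bigl((r^2+n^2)(rn+r^2\log r)\bigr)$ arithmetic operations and
  comparisons.
\end{proposition}

The method is stated as Algorithm~\ref{alg:lm}. A step $d$ is accepted when
\begin{equation}\label{eq:test}
  \fm(x_k+d)\le\fm(x_k)-\mu\,\|g_k\|^2/\sigma .
\end{equation}
The damping in Step~\ref{st:free} is free. For instance, the choice
$\gamma=\min\{\lambda\|g_k\|^2,\sigma/8\}$, with any rule for $\lambda>0$,
retains the damping of~\cite{CLSS} for small gradients.
Step~\ref{st:safe} is a safeguard.

\begin{algorithm}[ht]
  \caption{Levenberg-Marquardt method with a selection rule.}
  \label{alg:lm}
  \KwIn{$x_0\in\R^n$, $\epsilon\ge0$, $\sigma_0>0$, $\mu\in(0,1)$ and $p$}
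  \KwOut{$x_k$}
  $k\leftarrow0$, $\sigma\leftarrow\sigma_0$\;
  \lnl{st:sel} Compute a $\kappa$-selection $C_k$ at $(x_k,\sigma)$, and
  form $g_k$ and $J_k$\;
  \lnl{st:stop} If $\|g_k\|\le\epsilon$, stop\;
  \lnl{st:free} Choose $\gamma\in(0,\sigma/8]$ and solve~\eqref{eq:step}.
  If~\eqref{eq:test} holds, go to Step~\ref{st:acc}\;
  \lnl{st:safe} Set $\gamma\leftarrow\sigma/8$ and solve~\eqref{eq:step}.
  If~\eqref{eq:test} fails, set $\sigma\leftarrow2\sigma$ and return to
  Step~\ref{st:sel}\;
  \lnl{st:acc} Set $x_{k+1}\leftarrow x_k+d$, $\gamma_k\leftarrow\gamma$,
  $k\leftarrow k+1$ and return to Step~\ref{st:sel}\;
\end{algorithm}

Our hypothesis is the one used in~\cite{CLSS}.

\begin{assumption}\label{as:main}
  The set $\Omega=\{x\in\R^n\mid\fm(x)\le\fm(x_0)\}$ is bounded, and there
  is $L>0$ such that each $\nabla f_C$, $C\in\CC$, is $L$-Lipschitz on an
  open set $O\supset\Omega$.
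\end{assumption}

Since $\Omega$ is compact, there is $\delta>0$ such that $x+d\in O$ whenever
$x\in\Omega$ and $\|d\|\le\delta$. If $O=\R^n$ we take $\delta=\infty$.
Define
\begin{equation}\label{eq:Lbar}
  \bar L=\max_{x\in\Omega,\ C\in\CC}\max\Bigl\{L,\ \|J_C(x)\|^2,\
  \frac{\|\nabla f_C(x)\|}{\delta}\Bigr\},\qquad
  \bar\sigma=\max\{\sigma_0,16\bar L\}.
\end{equation}
For affine residuals we may take $O=\R^n$, and then $\bar L=L$.

\begin{lemma}\label{lem:well}
  Under Assumption~\ref{as:main}, all the iterates lie in $\Omega$ and
  $\sigma\le\bar\sigma$ throughout the run. In particular, $\sigma$ is
  doubled at most $\log_2(\bar\sigma/\sigma_0)$ times.
\end{lemma}

\begin{proof}
  The iterates lie in $\Omega$ by~\eqref{eq:test}. It is enough to show that
  the test in Step~\ref{st:safe} succeeds when $\sigma\ge8\bar L$. In this
  case $\gamma=\sigma/8\ge\bar L$, so $H=J_k^TJ_k+\gamma I$ satisfies
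  $LI\preceq\gamma I\preceq H\preceq2\gamma I$. Hence
  $\|d\|\le\|g_k\|/\bar L\le\delta$, and the segment from $x_k$ to $x_k+d$
  lies in $O$. Therefore
  \begin{align*}
    f_{C_k}(x_k+d)-f_{C_k}(x_k)&\le g_k^Td+\tfrac L2\|d\|^2
      \le g_k^Td+\tfrac12d^THd\\
    &=-\tfrac12g_k^TH^{-1}g_k\le-\frac{\|g_k\|^2}{4\gamma}
      =-\frac{2\|g_k\|^2}{\sigma}.
  \end{align*}
  By~\eqref{eq:sel1} we have $\Phi(C_k)\ge0$, that is,
  \begin{equation}\label{eq:excess}
    f_{C_k}(x_k)\le\fm(x_k)+\|g_k\|^2/\sigma .
  \end{equation}
  Adding the two estimates and using $\fm\le f_{C_k}$ and $\mu<1$
  gives~\eqref{eq:test}.
\end{proof}

From now on, $C_k$, $g_k$ and $J_k$ refer to the last selection made at
$x_k$.

\begin{theorem}\label{thm:main}
  Let Assumption~\ref{as:main} hold and let Algorithm~\ref{alg:lm} be run
  with $\kappa$-selections, for example with those of
  Proposition~\ref{prop:sel}, for which $\kappa=1+2\sqrt\nu$. Put
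  $K=\kappa\bar\sigma$.
  \begin{enumerate}
  \item[(i)] If $\epsilon=0$, then either the algorithm stops at a
    $K$-critical point, or it generates a bounded sequence all of whose
    limit points are $K$-critical, hence strongly critical. Moreover, for
    every $C\in\CC$, we have $\nabla f_C(x_k)\to0$ along every subsequence
    on which $\Delta_C(x_k)\to0$.
  \item[(ii)] If $\epsilon>0$, the algorithm stops after at most
    \[
      \frac{\bar\sigma\fm(x_0)}{\mu\,\epsilon^2}
      +\log_2\frac{\bar\sigma}{\sigma_0}+1
    \]
    executions of Step~\ref{st:sel}. Between two executions it solves at
    most two linear systems, and evaluates the residuals at most twice and
    their Jacobian at most once. The final point $x$ is
    $(\sqrt\kappa\,\epsilon,K)$-critical, and $\|\nabla f_A(x)\|\le\epsilon$
    for some $A\in I_{min}(x)$.
  \item[(iii)] Suppose that $\epsilon=0$, the run is infinite, the $F_i$ are
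    real analytic, and $J_k^TJ_k+\gamma_kI\succeq\tau I$ for some $\tau>0$
    and all $k$, as happens if $\inf_k\gamma_k>0$. Then
    $\sum_k\|x_{k+1}-x_k\|<\infty$, and $\{x_k\}$ converges to a
    $K$-critical point. If the $F_i$ are affine, this point is a local
    minimizer of~\eqref{eq:lovo}.
  \end{enumerate}
\end{theorem}

\begin{proof}
  By Lemma~\ref{lem:well}, each iteration ends with a stop or with an
  accepted step. Since $\Phi(C_k)\le\|g_k\|^2$ and $\sigma\le\bar\sigma$,
  inequality~\eqref{eq:sel2} gives
  \begin{equation}\label{eq:all}
    \|\nabla f_C(x_k)\|^2\le\kappa\|g_k\|^2+K\Delta_C(x_k)
    \qquad\text{for all }C\in\CC .
  \end{equation}
  Each accepted step satisfies
  \begin{equation}\label{eq:decrease}
    \fm(x_k)-\fm(x_{k+1})\ge\mu\|g_k\|^2/\bar\sigma .
  \end{equation}
  As $\fm\ge0$, the sum of $\|g_k\|^2$ over the accepted steps is at most
  $\bar\sigma\fm(x_0)/\mu$.

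  (i) If the algorithm stops, then $g_k=0$ and~\eqref{eq:all} says that
  $x_k$ is $K$-critical. Otherwise $g_k\to0$. The claims then follow
  from~\eqref{eq:all}, the compactness of $\Omega$, and the continuity of
  $\nabla f_C$ and $\Delta_C$.

  (ii) Every accepted step has $\|g_k\|>\epsilon$, so there are at most
  $\bar\sigma\fm(x_0)/(\mu\epsilon^2)$ of them. Each execution of
  Step~\ref{st:sel}, except the last, is followed by an accepted step or by
  a doubling of $\sigma$. This gives the count. The properties of the final
  point follow from~\eqref{eq:all} and~\eqref{eq:sel1}.

  (iii) We adapt the classical argument for analytic functions
  (see~\cite{AMA}) to inactive sets. The \L ojasiewicz
  inequality~\cite{Loj} states that, if $f$ is analytic near $z$, there are
  $c>0$ and $\theta\in(0,1)$ such that
  $|f(x)-f(z)|^\theta\le c\|\nabla f(x)\|$ for all $x$ near $z$.

  Let $f^*=\lim_k\fm(x_k)$. For each $C$, cover the compact set
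  $\{z\in\Omega\mid f_C(z)=f^*\}$ by finitely many open sets on which this
  inequality holds for $f_C$ and $|f_C-f^*|\le1$. On the rest of $\Omega$,
  which is compact, $|f_C-f^*|$ is bounded away from zero. Taking the
  largest of the finitely many constants $c$ and $\theta$, we find $\zeta>0$
  such that
  \begin{equation}\label{eq:loj}
    |f_C(x)-f^*|^\theta\le c\|\nabla f_C(x)\|\quad
    \text{if }C\in\CC,\ x\in\Omega\text{ and }|f_C(x)-f^*|<\zeta .
  \end{equation}
  Put $\psi_k=\fm(x_k)-f^*$, which is positive by~\eqref{eq:decrease}.
  By~\eqref{eq:excess},
  \[
    \psi_k\le f_{C_k}(x_k)-f^*\le\psi_k+\|g_k\|^2/\sigma_0\longrightarrow0 .
  \]
  Thus~\eqref{eq:loj} gives $\psi_k^\theta\le c\|g_k\|$ for large $k$. For
  these $k$, the concavity of $t\mapsto t^{1-\theta}$
  and~\eqref{eq:decrease} yield
  \[
    \psi_k^{1-\theta}-\psi_{k+1}^{1-\theta}
    \ge(1-\theta)\frac{\psi_k-\psi_{k+1}}{\psi_k^{\theta}}
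    \ge\frac{(1-\theta)\mu}{c\,\bar\sigma}\|g_k\| .
  \]
  Hence $\sum_k\|g_k\|<\infty$. Since $\|x_{k+1}-x_k\|\le\|g_k\|/\tau$, the
  sequence has finite length, and its limit $x^*$ is $K$-critical by~(i).
  Near $x^*$, $\fm$ is the minimum of the $f_C$ with $C\in I_{min}(x^*)$. If
  the $F_i$ are affine, these functions are convex and stationary at $x^*$,
  so $x^*$ minimizes each of them.
\end{proof}

By part~(i), in Example~\ref{ex:weak} Algorithm~\ref{alg:lm} with
$\epsilon=0$ reaches or converges to the global minimizer from every
starting point.

\section{The selection rule}
\label{sec:rule}

In this section we prove Proposition~\ref{prop:sel}. The point $x$ and the
parameter $\sigma$ are fixed, and the argument $x$ is omitted.

Let $A$ consist of the indices of $p$ smallest values $R_i$, so that
$A\in I_{min}(x)$, and let $g=\nabla f_A$. An \emph{exchange} is a pair
$e=(i,j)$ with $i\in A$ and $j\notin A$. We associate with it
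\[
  v_e=\nabla R_j-\nabla R_i,\qquad w_e=R_j-R_i\ge0 .
\]
A \emph{matching} is a set $E$ of exchanges, possibly empty, in which no
index occurs twice. Performing these exchanges on $A$ gives a set
$A_E\in\CC$ with
\begin{equation}\label{eq:exch}
  \nabla f_{A_E}=g+\sum_{e\in E}v_e,\qquad \Delta_{A_E}=\sum_{e\in E}w_e .
\end{equation}
Every $C\in\CC$ has this form, with $|E|\le\min\{p,r-p\}$: pair the elements
of $A\setminus C$ with those of $C\setminus A$ in any way.

The rule compares a short list of candidates. All but two of them maximize a
\emph{projected score}
\[
  \Phi_u(C)=\frac{(u^T\nabla f_C)^2}{\|u\|^2}-\sigma\Delta_C\ \le\ \Phi(C),
  \qquad u\in\R^n\setminus\{0\}.
\]
If the vectors $v_e$ of an unknown good matching are well aligned, one of
them is a good direction $u$. If they are not, the sum of their lengths must
be large, and this is detected by sign vectors or by a weighted matching.
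Using the data vectors as directions, and keeping the best of complementary
candidates, are ideas known from approximation algorithms for matrix
norms~\cite{HT} and sparse principal components~\cite{CPR}. Here the excess
has to be controlled as well, and we use the fact that deleting exchanges
from a matching never increases it.

By the construction of Alon, Babai and Itai~\cite{ABI}, there is an explicit
list $\mathcal S$ of $O(n^2)$ vectors of $\{-1,1\}^n$ such that, for $u$
drawn uniformly from $\mathcal S$, any four or fewer distinct coordinates of
$u$ are independent uniform signs. The list depends only on $n$ and is built
once, in polynomial time.

\begin{algorithm}[ht]
  \caption{Selection rule.}
  \label{alg:sel}
  \KwIn{$\sigma>0$ and $R_i$, $\nabla R_i$ for $i=1,\dots,r$}
  \KwOut{$\widehat C\in\CC$}
  \nl Compute $A$, $g$, and $v_e$, $w_e$ for all exchanges $e$\;
  \nl Let $\mathcal D$ consist of the nonzero vectors among $g$, the $v_e$
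  and the members of $\mathcal S$\;
  \nl For each $u\in\mathcal D$, compute a maximizer $C_u$ of $\Phi_u$ over
  $\CC$ (Lemma~\ref{lem:sweep})\;
  \nl Compute the set $C'$ of Lemma~\ref{lem:match}\;
  \nl Return a set $\widehat C$ of largest score among $A$, $C'$ and the
  $C_u$\;
\end{algorithm}

\begin{lemma}\label{lem:sweep}
  For $u\ne0$, a maximizer of $\Phi_u$ over $\CC$ can be computed in
  $O(rn+r^2\log r)$ operations.
\end{lemma}

\begin{proof}
  Consider the $r$ lines $h_i(t)=\sigma R_i-2t\,u^T\nabla R_i$. Since
  $a^2/\|u\|^2=\max_t(2ta-t^2\|u\|^2)$,
  \[
    \Phi_u(C)=\max_{t\in\R}\Bigl(\sigma\fm-t^2\|u\|^2
    -\sum_{i\in C}h_i(t)\Bigr).
  \]
  Let $(C^*,t^*)$ maximize the expression in parentheses jointly. Any set of
  $p$ lowest lines at $t^*$ is then also a maximizer of $\Phi_u$. So it
  suffices to examine a family that contains a set of $p$ lowest lines for
  every $t$.

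  The usual plane sweep produces such a family. Sort the lines as they are
  ordered for $t\to-\infty$. As $t$ grows, transpose adjacent lines when
  they cross, taking the next crossing from a heap and treating simultaneous
  crossings one transposition at a time. Two lines are transposed at most
  once, so there are at most $\binom r2$ transpositions, each of cost
  $O(\log r)$. Each changes the set $C$ of the first $p$ lines by at most
  one exchange, so $u^T\nabla f_C$, $\Delta_C$ and $\Phi_u(C)$ are updated
  in constant time. Forming the lines costs $O(rn)$.
\end{proof}

\begin{lemma}\label{lem:match}
  In $O(r^3+r^2n)$ operations one can compute $C'\in\CC$ such that
  \[
    \Phi(C')\ge\sum_{e\in E}\Bigl(\frac14\|v_e\|^2-\frac\sigma2w_e\Bigr)
    \qquad\text{for every matching }E .
  \]
\end{lemma}

\begin{proof}
  Maximizing the right-hand side is a weighted bipartite matching problem.
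  The Hungarian method~\cite{Schrijver} finds a solution $E^*$ in $O(r^3)$
  operations. We round it by the method of conditional expectations. For
  $z\in[0,1]^{E^*}$, let
  \[
    P(z)=\Bigl\|g+\sum_{e\in E^*}z_ev_e\Bigr\|^2
    +\sum_{e\in E^*}z_e(1-z_e)\|v_e\|^2-\sigma\sum_{e\in E^*}z_ew_e .
  \]
  At $z=(\frac12,\dots,\frac12)$, the value $P(z)$ is at least the weight of
  $E^*$. The terms in $z_e^2$ cancel, so $P$ is affine in each variable
  separately. We can thus move the variables to $0$ or $1$, one at a time,
  without decreasing $P$. The final $z$ is the indicator of some
  $E'\subset E^*$, and $P(z)=\Phi(A_{E'})$ by~\eqref{eq:exch}. Take
  $C'=A_{E'}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sel}]
  The cost follows from the two lemmas and $|\mathcal D|=O(r^2+n^2)$.
  Condition~\eqref{eq:sel1} holds because
  $\Phi(\widehat C)\ge\Phi(A)=\|g\|^2$. To prove~\eqref{eq:sel2}, fix
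  $C=A_E$ and put
  \[
    B=\bigl(\Phi(\widehat C)+\sigma\Delta_C\bigr)^{1/2}\ge\|g\|,\qquad
    \Lambda=\sum_{e\in E}\|v_e\| .
  \]
  Let $E'\subset E$ and $u\in\mathcal D$. Then $\Delta_{A_{E'}}\le\Delta_C$,
  because $w_e\ge0$, and
  $\Phi_u(A_{E'})\le\Phi_u(C_u)\le\Phi(C_u)\le\Phi(\widehat C)$. Hence
  \begin{equation}\label{eq:proj}
    |u^T\nabla f_{A_{E'}}|\le B\|u\|\qquad
    \text{for all }E'\subset E\text{ and }u\in\mathcal D\cup\{0\}.
  \end{equation}

  We bound $\Lambda$ in two ways. Lemma~\ref{lem:match} gives
  $\frac14\sum_{e\in E}\|v_e\|^2\le\Phi(\widehat C)+\frac\sigma2\Delta_C\le
  B^2$. By the Cauchy-Schwarz inequality,
  \begin{equation}\label{eq:L1}
    \Lambda\le2B\sqrt{|E|}\le2B\sqrt{\min\{p,r-p\}} .
  \end{equation}

  The second bound uses the fourth moment method~\cite{Berger}. For $u$
  uniform in $\mathcal S$ and $v\in\R^n$, the variable $X=u^Tv$ has
  $\mathbb EX^2=\|v\|^2$ and $\mathbb EX^4\le3\|v\|^4$. H\"older's
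  inequality $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$ then
  gives $\mathbb E|X|\ge\|v\|/\sqrt3$. Therefore some $u\in\mathcal S$
  satisfies $\sum_{e\in E}|u^Tv_e|\ge\Lambda/\sqrt3$. Let
  $E_+=\{e\in E\mid u^Tv_e\ge0\}$ and $E_-=E\setminus E_+$.
  By~\eqref{eq:exch} and~\eqref{eq:proj},
  \begin{equation}\label{eq:L2}
    \frac\Lambda{\sqrt3}\le\sum_{e\in E}|u^Tv_e|
    =u^T\nabla f_{A_{E_+}}-u^T\nabla f_{A_{E_-}}\le2B\sqrt n .
  \end{equation}

  Together, \eqref{eq:L1} and~\eqref{eq:L2} say that $\Lambda\le2B\sqrt\nu$.
  Finally, we apply~\eqref{eq:proj} with $E'=E$ to the directions $g$ and
  $v_e$:
  \[
    \|\nabla f_C\|^2=g^T\nabla f_C+\sum_{e\in E}v_e^T\nabla f_C
    \le B(\|g\|+\Lambda)\le(1+2\sqrt\nu)B^2 .\qedhere
  \]
\end{proof}

There are two simple ways of lowering the cost. First, one may keep as
candidates only $A$ and the sets $C_u$ for the $n$ coordinate vectors $u$.
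Then~\eqref{eq:proj} bounds each coordinate of $\nabla f_C$ by $B$, so we
obtain an $n$-selection in $O(rn^2+nr^2\log r)$ operations. This is the
natural choice for models with few parameters, such as those
in~\cite{CLSS}. Second, when $\epsilon>0$ one may take $C_k=A$ whenever
$\|\nabla f_A(x_k)\|>\epsilon$, so that the rule is called only at points
where a test for weak criticality would stop the method.
Theorem~\ref{thm:main}(ii) remains valid, since Lemma~\ref{lem:well} uses
only $\Phi(C_k)\ge0$, and~\eqref{eq:all} is needed only at the final point.

\section{Optimality of the criticality constant}
\label{sec:hard}

Global minimizers are $2L$-critical, while Theorem~\ref{thm:main} loses a
factor of order $\sqrt\nu$. We now show that, under a standard conjecture,
the exponent of this loss is the best possible in polynomial time. It is
enough to consider linear models.

\begin{defn}
  An instance of~\eqref{eq:lovo} is \emph{regular} if the $F_i$ are affine
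  with integer coefficients and it comes with a positive integer $L$ such
  that $\frac L3I\preceq\nabla^2f_C\preceq LI$ for all $C\in\CC$. Its
  \emph{size} is the sum of $n$, $r$, $L$ and the largest absolute value of
  a coefficient.
\end{defn}

In this section, running time counts bit operations and ``polynomial'' refers
to this size. We first state what Algorithm~\ref{alg:lm} achieves in this
setting.

\begin{proposition}\label{prop:upper}
  A $(1,8(1+2\sqrt\nu)L)$-critical point of a regular instance can be
  computed in deterministic polynomial time.
\end{proposition}

\begin{proof}
  Run Algorithms~\ref{alg:lm} and~\ref{alg:sel} with $x_0=0$, $\sigma_0=8L$,
  $\gamma=L$, $\mu=1/2$ and $\epsilon=1/r$. Here $\bar L=L$, so $\sigma$ is
  never doubled, by the proof of Lemma~\ref{lem:well}. Since $\nu\le r-1$,
  we have $\kappa=1+2\sqrt\nu\le r^2$, and~\eqref{eq:sel2} shows that the
  final point has the required property. Each step decreases $\fm$ by at
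  least $1/(16Lr^2)$, so the number of steps is polynomial.

  It remains to control the length of the numbers. Write $F=(F_1,\dots,F_r)$.
  If $x\in\Omega$ and $C$ is active at $x$, then
  $\sqrt{L/3}\,\|x\|\le\|F_C(x)-F_C(0)\|\le2\|F(0)\|$. So $\fm$ has a
  polynomially bounded Lipschitz constant within distance one of $\Omega$.
  Rounding each new iterate to a fixed grid of suitable inverse polynomial
  mesh therefore loses at most half of the guaranteed decrease. The rounded
  iterates stay in $\Omega$, the bound on the number of steps at most
  doubles, and both algorithms operate on rational numbers of polynomial
  length.
\end{proof}

Let $G(N,\frac12)$ be the uniform random graph on $N$ vertices. Let
$G(N,\frac12,\omega)$ be obtained from it by turning a uniformly chosen set
of $\omega$ vertices into a clique. The following hypothesis is widely used
in average-case complexity; see~\cite{BR,BB}.

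\begin{conjecture}[Planted clique]\label{conj:pc}
  For every $\beta\in(0,\frac12)$, no randomized test with running time
  polynomial in $N$ distinguishes $G(N,\frac12)$ from
  $G(N,\frac12,\lceil N^\beta\rceil)$ with error probability at most $1/3$
  under each distribution for all large $N$.
\end{conjecture}

As in the reduction of Berthet and Rigollet~\cite{BR}, we turn an
off-diagonal block of the adjacency matrix into data. A square block has too
few planted columns for our purpose. Unbalanced planted blocks are the
subject of a separate conjecture of Brennan and Bresler~\cite{BB}. We avoid
that conjecture by multiplying columns three at a time, in the spirit of
graph products. The new columns are dependent, and we control them with the
restricted isometry theorem for bounded orthonormal systems, which builds on
work of Cand\`es and Tao and of Rudelson and Vershynin. We need only the
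following case.

\begin{lemma}[{\cite[Theorem 12.31]{FR}}]\label{lem:rip}
  There is an absolute constant $c_0$ with the following property. Let
  $\chi_1,\dots,\chi_Q$ be orthonormal functions on a probability space with
  $|\chi_l|\le1$. Let $\xi_1,\dots,\xi_n$ be independent samples, and let
  $V$ be the $n\times Q$ matrix with entries $\chi_l(\xi_i)$. If
  $n\ge c_0m\ln^4Q$, then with probability at least $1-Q^{-\ln^3Q}$ we have
  $\|Vz\|^2\le\frac32n\|z\|^2$ for all $z$ with at most $m$ nonzero entries.
\end{lemma}

\begin{theorem}\label{thm:hard}
  Assume Conjecture~\ref{conj:pc} and let $\eta\in(0,\frac12)$. No
  randomized polynomial time algorithm returns a
  $(1,n^{1/2-\eta}L)$-critical point with probability at least $3/4$ on
  every regular instance with $\nu=r-p\le n$. In particular, the same holds
  for $(1,\nu^{1/2-\eta}L)$-critical points.
\end{theorem}

\begin{proof}
  Suppose that such an algorithm exists. Fix $\beta$ with
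  $\max\{\frac13,\frac12-\eta\}<\beta<\frac12$. Given a graph on $N$
  vertices, with $N$ large, put
  \[
    \omega=\lceil N^\beta\rceil,\qquad n=\lfloor N/2\rfloor,\qquad
    m=\lfloor n/\ln^5n\rfloor,\qquad Q=\binom n3 .
  \]

  \emph{The instance.} For $1\le i,j\le n$, let $a_{ij}=1$ if the vertices
  $i$ and $n+j$ are adjacent, and $a_{ij}=-1$ otherwise. For each
  three-element set $T\subset\{1,\dots,n\}$, define $v_T\in\{-1,1\}^n$ by
  $(v_T)_i=\prod_{j\in T}a_{ij}$. Let $V$ be the matrix with columns $v_T$.
  The residuals are
  \begin{itemize}
  \item $2m$ copies of $n^2x_j$, for each coordinate $x_j$ of $x$;
  \item $1+s\langle v_T,x\rangle$, for each $T$ and each $s\in\{-1,1\}$.
  \end{itemize}
  Thus $r=2mn+2Q$. We take $p=r-m$, so that $\nu=m\le n$. Write
  \[
    f_C(x)=f_C(0)+\langle b_C,x\rangle+\tfrac12\langle x,H_Cx\rangle,
    \qquad \ell=mn^4 .
  \]
  Each $C$ keeps at least $m$ copies of each residual of the first kind, and
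  $2Qn\le n^4$. Hence $\ell I\preceq H_C\preceq3\ell I$, and the instance is
  regular with $L=3\ell$ and has size polynomial in $N$. Let $D_C$ be the
  set of pairs $(T,s)$ whose residuals are discarded by $C$. Then
  $|D_C|\le m$ and, since the vectors $sv_T$ sum to zero over all pairs,
  \begin{equation}\label{eq:bC}
    f_C(0)=Q-\tfrac12|D_C|,\qquad b_C=-\sum_{(T,s)\in D_C}s\,v_T .
  \end{equation}

  \emph{The test.} Run the algorithm to obtain $x$, and find
  $A\in I_{min}(x)$ by sorting. Answer ``planted'' if and only if
  $\|b_A\|^2>2nm$.

  \emph{Graphs from $G(N,\frac12)$.} The rows $\xi_i=(a_{i1},\dots,a_{in})$
  are independent and uniform in $\{-1,1\}^n$. The products of three
  distinct coordinates are orthonormal functions on this space and are
  bounded by one. Also $n\ge c_0m\ln^4Q$ for large $n$, so
  Lemma~\ref{lem:rip} applies to $V$. By~\eqref{eq:bC}, each $b_C$ equals
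  $Vz$ for some $z\in\{-1,0,1\}^Q$ with at most $m$ nonzero entries. Thus,
  with probability $1-o(1)$, we have $\|b_C\|^2\le\frac32nm$ for all $C$,
  and the test is correct.

  \emph{Graphs from $G(N,\frac12,\omega)$.} The numbers of clique vertices
  in $\{1,\dots,n\}$ and in $\{n+1,\dots,2n\}$ are hypergeometric, with mean
  $(\frac12-o(1))\omega$ and variance at most $\omega$. By Chebyshev's
  inequality, both are at least $\omega/3$ with probability $1-o(1)$. Assume
  this, and assume that $x$ is $(1,\alpha L)$-critical, where
  $\alpha=n^{1/2-\eta}\ge1$. These events hold together with probability at
  least $\frac34-o(1)$. We show that the test then answers ``planted''.

  Suppose instead that $\|b_A\|^2\le2nm$, and put $\rho=2\sqrt{nm}$. As $A$
  is active, \eqref{eq:crit} gives $\|b_A+H_Ax\|\le1$. Therefore
  \begin{equation}\label{eq:xsmall}
    \ell\|x\|\le\|H_Ax\|\le\|b_A\|+1\le\rho .
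  \end{equation}
  Since $\beta>\frac13$, for large $N$ there are $m$ distinct triples
  $T_1,\dots,T_m$ such that $n+j$ is a clique vertex for each of their
  elements $j$. The vector $v=v_{T_1}+\dots+v_{T_m}$ has the entry $m$ at
  every clique vertex $i\le n$, so
  \begin{equation}\label{eq:vbig}
    \|v\|^2\ge m^2\omega/3 .
  \end{equation}
  Choose $s\in\{-1,1\}$ with $s\langle v,x\rangle\ge0$, and let $C$ discard
  the residuals of $(T_1,s),\dots,(T_m,s)$. By~\eqref{eq:bC}, we have
  $b_C=-sv$, $\langle b_C,x\rangle\le0$ and $f_C(0)\le f_A(0)$. With
  \eqref{eq:xsmall}, this gives
  \[
    \Delta_C(x)\le-\langle b_A,x\rangle+\tfrac12\langle x,(H_C-H_A)x\rangle
    \le\rho\|x\|+\ell\|x\|^2\le2\rho^2/\ell .
  \]
  By~\eqref{eq:crit}, $\|\nabla f_C(x)\|^2\le1+6\alpha\rho^2\le
  9\alpha\rho^2$, and so
  \[
    \|v\|=\|\nabla f_C(x)-H_Cx\|\le3\sqrt\alpha\,\rho+3\rho
    \le6\sqrt\alpha\,\rho .
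  \]
  Comparing with~\eqref{eq:vbig}, we get
  $\omega\le432\,\alpha n/m=O(n^{1/2-\eta}\ln^5n)$. This is false for large
  $N$, because $\beta>\frac12-\eta$.

  The test runs in polynomial time and errs with probability at most
  $\frac14+o(1)$ under each distribution, contradicting
  Conjecture~\ref{conj:pc}. The last assertion follows from $\nu\le n$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

Letting the Levenberg-Marquardt method work on a well chosen, possibly
inactive, set of observations improves the convergence theorem
of~\cite{CLSS} from weak to strong criticality under the same assumptions.
No enumeration or randomization is needed, and $O(\epsilon^{-2})$ evaluations
give a certificate that covers all $\binom rp$ sets. The constant in the
certificate grows like $\sqrt{\min\{n,p,r-p\}}$. The optimality of this
exponent is the only result here that depends on the planted clique
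conjecture. The selection rule costs more than the single sorting used by
\lmlovo, and we have not tested it numerically. We do not know whether the
same constant can be obtained at a cost nearly linear in $r$.

\begin{thebibliography}{99}

\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews. Convergence of the
  iterates of descent methods for analytic cost functions. \emph{SIAM J.
  Optim.} 16 (2005), 531--547.

\bibitem{ABI} N. Alon, L. Babai and A. Itai. A fast and simple randomized
  parallel algorithm for the maximal independent set problem. \emph{J.
  Algorithms} 7 (1986), 567--583.

\bibitem{ABM} G. Q. \'Alvarez, E. G. Birgin and J. M. Mart\'inez. A
  first-order regularized algorithm with complexity properties for the
  unconstrained and the convexly constrained low order-value optimization
  problem. \emph{J. Global Optim.} (2025).

\bibitem{AMMY} R. Andreani, J. M. Mart\'inez, L. Mart\'inez and F. S. Yano.
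  Low order-value optimization and applications. \emph{J. Global Optim.} 43
  (2009), 1--22.

\bibitem{BE} A. Beck and Y. C. Eldar. Sparsity constrained nonlinear
  optimization: optimality conditions and algorithms. \emph{SIAM J. Optim.}
  23 (2013), 1480--1509.

\bibitem{Berger} B. Berger. The fourth moment method. \emph{SIAM J. Comput.}
  26 (1997), 1188--1207.

\bibitem{BR} Q. Berthet and P. Rigollet. Computational lower bounds for
  sparse PCA. arXiv:1304.0828, 2013.

\bibitem{BB} M. Brennan and G. Bresler. Reducibility and
  statistical-computational gaps from secret leakage. In \emph{Conference on
  Learning Theory}, 2020.

\bibitem{CLSS} E. V. Castelani, R. Lopes, W. V. I. Shirabayashi and
  F. N. C. Sobral. A robust method based on LOVO functions for solving least
  squares problems. arXiv:1911.13078, 2019.

\bibitem{CPR} S. O. Chan, D. Papailiopoulos and A. Rubinstein. On the
  worst-case approximability of sparse PCA. arXiv:1507.05950, 2015.

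\bibitem{FY} Z. Feng and Y. Yuan. A perturbed DCA for computing d-stationary
  points of nonsmooth DC programs. arXiv:2601.02084, 2026.

\bibitem{FR} S. Foucart and H. Rauhut. \emph{A Mathematical Introduction to
  Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{HT} S. B. Hopkins and S. Tiegel. Algorithms with
  polynomially-improved approximation factors for the $2\to q$ norm, and
  applications. arXiv:2605.25303, 2026.

\bibitem{Loj} S. \L ojasiewicz. \emph{Ensembles semi-analytiques}. IHES
  notes, 1965.

\bibitem{LZS} Z. Lu, Z. Zhou and Z. Sun. Enhanced proximal DC algorithms
  with extrapolation for a class of structured nonsmooth DC minimization.
  \emph{Math. Program.} 176 (2019), 369--401.

\bibitem{Niu} Y.-S. Niu. RA-DCA: a randomized active-set DCA for directional
  stationarity in max-structured DC programs. arXiv:2605.23550, 2026.

\bibitem{PRA} J.-S. Pang, M. Razaviyayn and A. Alvarado. Computing
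  B-stationary points of nonsmooth DC programs. \emph{Math. Oper. Res.} 42
  (2017), 95--118.

\bibitem{Rousseeuw} P. J. Rousseeuw. Least median of squares regression.
  \emph{J. Amer. Statist. Assoc.} 79 (1984), 871--880.

\bibitem{Schrijver} A. Schrijver. \emph{Combinatorial Optimization:
  Polyhedra and Efficiency}. Springer, 2003.

\bibitem{SS} A. E. Schwertner and F. N. C. Sobral. A derivative-free
  trust-region approach for Low Order-Value Optimization problems.
  arXiv:2511.20783, 2025.

\end{thebibliography}

\end{document}
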